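\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\rr}{\mathfrak r}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Polynomial-Time Efficiency Bounds for Principal Components\\ with Independent Scores}
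\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a linear functional of a principal component with an isolated eigenvalue from $n$ observations whose principal component scores are independent, with unknown densities from a regular class. Let $V_k$ be the information bound computed as if every nuisance score whose first $k$ moments are Gaussian were itself Gaussian. If the effective rank is $o(n)$, the true information bound $V_\infty$ is attainable. If the effective rank is $O(n^\alpha)$ with $\alpha<2/k$, the dimension is polynomial in $n$ and a separation condition on cumulants holds, then $V_k$ is attainable in polynomial time. For $2/(k+1)<\alpha<1$ we prove a converse on randomly oriented block models with a positive fraction of Gaussian scores. Any polynomial-time estimator with risk below $V_k$ would solve non-Gaussian component analysis in its conjecturally hard range. Unconditionally, no low-degree polynomial with locally bounded normalized risk improves on $V_k$. Under the hardness conjecture, the optimal computable variance in these models is therefore a step function of $\alpha$, and it can exceed the information bound by an arbitrarily large factor.
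\end{abstract}

\section{Introduction}

The classical inference theory for principal component analysis (PCA) rests on the asymptotic normality of sample eigenvectors \cite{And}. In high dimension these eigenvectors are biased, by an amount governed by the effective rank ${\bf r}(\Sigma)=\tr(\Sigma)/\|\Sigma\|$ of the covariance operator \cite{KL}. Koltchinskii, L\"offler and Nickl \cite{KLN} showed that for Gaussian data the bias can be removed at no cost whenever ${\bf r}(\Sigma)=o(n)$. If $(\lambda_s,\theta_s)$ are the eigenpairs of $\Sigma$, their estimator of $\ip{\theta_r,u}$ has asymptotic variance
\begin{equation}\label{gauss}
\sum_{s\ne r}\frac{\lambda_r\lambda_s}{(\lambda_r-\lambda_s)^2}\ip{u,\theta_s}^2,
\end{equation}
and this is minimax. Bias reduction has since been developed for general smooth functionals \cite{K,KLi,CK} and for small spectral gaps \cite{LCPC,Agt}. Applied to sample covariances, these methods aim at the variance of the linearized sample eigenvector.

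A standard extension of the Gaussian model lets the standardized scores $\xi_s=\lambda_s^{-1/2}\ip{X,\theta_s}$ be independent with unknown densities $f_s$ (see, e.g., \cite{DH}). The linearized sample eigenvector still has variance \eqref{gauss}, but in general it is no longer efficient. In fixed dimension, efficient estimators are known from independent component analysis (ICA) \cite{CB,IP}. In growing dimension $d$, Auddy and Yuan \cite{AY} showed that consistent ICA with nonzero kurtoses needs about $d$ observations, and about $d^2$ for low-degree algorithms; see also \cite{THZ} on cumulant tensors. These barriers concern consistency and rates. In PCA with a spectral gap, the rate $n^{-1/2}$ is easy to obtain. Our question is which \emph{variance} can be obtained, and which can be obtained in polynomial time.

The answer is as follows. Let $I_s$ be the Fisher information of $f_s$ for location. Put $I_s^{(k)}=1$ if the first $k$ moments of $f_s$ are those of $N(0,1)$, and $I_s^{(k)}=I_s$ otherwise. Define
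\begin{equation}\label{Vk}
V_k=\sum_{s\ne r}\frac{\lambda_r\lambda_s}{I_s^{(k)}\lambda_r^2+I_r\lambda_s^2-2\lambda_r\lambda_s}\,\ip{u,\theta_s}^2,\qquad k=2,3,\dots,\infty .
\end{equation}
Then $V_2\ge V_3\ge\dots\ge V_\infty$, and for Gaussian data all of these equal \eqref{gauss}. Assuming a Poincar\'e inequality and some regularity of $f_s'/f_s$, we prove three things.
\begin{itemize}
\item $V_\infty$ is the local minimax variance, and it is attained if ${\bf r}(\Sigma)=o(n)$.
\item $V_k$ is attained in polynomial time if ${\bf r}(\Sigma)=O(n^\alpha)$ with $\alpha<2/k$, provided that the dimension is polynomial in $n$ and the cumulants satisfy the separation condition \eqref{sep}.
\item Consider models with randomly oriented eigenspaces of dimension $n^\alpha$, $2/(k+1)<\alpha<1$, that contain a positive fraction of Gaussian scores (Definition \ref{blocks}). There, improving on $V_k$ by any constant is at least as hard as non-Gaussian component analysis (NGCA) in its conjecturally hard range. It is impossible for low-degree polynomials with locally bounded normalized risk.
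\end{itemize}
In these models, and subject to the conjecture, a feasible estimator can thus use either all or none of the non-Gaussian information in a nuisance score. Which case occurs depends on the order of its first nonzero cumulant beyond the variance. Computational gaps in limiting risks are familiar from proportional asymptotics (e.g., \cite{CM}). Here the gap is in the variance of asymptotically normal estimators of one real parameter, with fixed smooth densities.

The upper bounds require a non-Gaussian one-step correction \cite{Bic} whose remainder is $o(n^{-1/2})$, although the initial estimator may converge arbitrarily slowly in norm. We achieve this by inserting three asymptotically independent debiased eigenvectors into three different places of the estimating function. The debiasing is adapted from \cite{KL,KLN}, and the use of separate subsamples is in the spirit of \cite{NR}.

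For the lower bound, the difficulty is that NGCA hides only one direction, whose share in the variance is of order $1/d$. We convert an estimator into a vector field that correlates with the score function of the data. This is a computational version of Klaassen's principle that the influence function of an estimator can itself be estimated \cite{Kla}, and it does not require asymptotic linearity. Rotational symmetry then gives a correlation of constant order in the one hidden direction.

\section{Preliminaries}

\subsection{Notation and conventions}
Let $\HH$ be a separable Hilbert space and $(x\otimes y)z=\ip{y,z}x$. We write $\|\cdot\|$ for vector and operator norms. For a random variable $\xi$, $\|\xi\|_l$ is its $L^l$-norm and $\bar\xi=\xi-\E\xi$. The standard normal density is $\varphi$. Constants $C$, and those implicit in $\lesssim$, depend only on objects held fixed, such as $r,a,k,\cF$ below. Dependence on an accuracy parameter $\eps$ is marked by a subscript. The symbols $o_P,O_P$ are uniform over the model class and over unit vectors $u$.

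Statements about running time refer to $\HH=\R^p$ with $p\le n^{O(1)}$. A polynomial-time algorithm performs $n^{O(1)}$ arithmetic operations on every input. It may use $n^{O(1)}$ auxiliary numbers, random or not, that are independent of the data. We ignore rounding, and we count spectral decompositions and semidefinite feasibility problems with inverse polynomial slack as polynomial.

\subsection{The model}

\begin{assumption}\label{A}
$\cF$ is a class of densities with mean $0$ and variance $1$ that contains $\varphi$, is closed under reflection, and has the following properties.
\begin{enumerate}
\item[(i)] For some constant $C_P$, $\Var_f(g)\le C_P\int (g')^2f$ for all $f\in\cF$ and all locally Lipschitz $g$.
\item[(ii)] Each $f\in\cF$ is absolutely continuous. For every $\eps>0$ there is $L(\eps)<\infty$ such that each $\psi_f=-f'/f$, $f\in\cF$, is within $\eps$ in $L^2(f)$ of an $L(\eps)$-Lipschitz function.
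\end{enumerate}
\end{assumption}

Standardized logistic and Laplace densities are examples. Put $I(f)=\int\psi_f^2f$. By (ii), $\bar I=\sup_\cF I(f)<\infty$. Integration by parts gives
\begin{equation}\label{stein}
\int g\psi_ff=\int g'f
\end{equation}
for $g\in C^1$ with $g,g'$ of polynomial growth. Hence $\tilde\psi_f(x)=\psi_f(x)-x$ is orthogonal in $L^2(f)$ to $1$ and $x$, and it has squared norm $I(f)-1$.

Let $\kappa_j(f)$ be the $j$-th cumulant of $f$, and let
\[
\ord(f)=\inf\{j\ge3:\kappa_j(f)\neq0\}.
\]
Since (i) implies exponential tails, only $\varphi$ has infinite order.

Fix $r\ge1$, $a>1$ and a unit vector $e\in\HH$. For $\rr\ge1$, let $\cP(\rr)$ be the set of laws of
\[
X=\sum_s\sqrt{\lambda_s}\,\xi_s\theta_s ,
\]
where $(\theta_s)$ is an orthonormal basis, the $\xi_s$ are independent with densities $f_s\in\cF$, and
\begin{itemize}
\item the covariance $\Sigma$ satisfies $\|\Sigma\|\le1$ and $\tr\Sigma\le\rr$;
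\item $\lambda_r$ is the $r$-th largest eigenvalue, $\lambda_r\ge1/a$, and $|\lambda_s-\lambda_r|\ge1/a$ for $s\ne r$;
\item $\ip{\theta_r,e}\ge1/2$.
\end{itemize}
Here $\tr\Sigma\le{\bf r}(\Sigma)\le a\tr\Sigma$. The vector $e$ only fixes the sign of $\theta_r$. If no such vector is given and $\rr=o(n)$, one can use a sample eigenvector computed from $\lceil\sqrt{n\rr}\,\rceil$ observations set aside. Throughout we write $\psi_s=\psi_{f_s}$ and
\[
\theta=\theta_r,\quad\lambda=\lambda_r,\quad \Pi={\rm Id}-\theta\otimes\theta,\quad S=\ip{X,\theta},\quad Y=\Pi X,\quad\Gamma=\E\, Y\otimes Y .
\]
Note that $S$ and $Y$ are independent.

The Poincar\'e inequality tensorizes and implies exponential concentration \cite{Led}. Thus, for functions of $X$ or of independent copies of $X$,
\begin{equation}\label{poinc}
\Var F\le C_P\E\|\nabla F\|^2,\qquad \|\bar F\|_l\le C_l\,{\rm Lip}(F),\qquad\|\ip{X,x}\|_l\le C_l\|\Sigma^{1/2}x\| .
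\end{equation}

\begin{lemma}\label{dict}
Let $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] There are compactly supported $C^2$ splines $q_1,\dots,q_L$ such that, for all $f\in\cF$ and $\gamma\in[\eps/\bar I,1]$, some $l$ satisfies $\Var(\psi_f(\xi)-q_l(\sqrt\gamma\,\xi))\le\eps$, where $\xi\sim f$.
\item[(b)] There are $J_\eps<\infty$ and $c_\eps>0$ such that $f\in\cF$ and $I(f)\ge1+\eps$ imply $\max_{3\le j\le J_\eps}|\kappa_j(f)|\ge c_\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to additive constants and $L^2$-errors $\sqrt\eps/2$, the functions $\psi_f(\cdot/\sqrt\gamma)$ vanish at $0$ and have a common Lipschitz constant. By the Arzel\`a--Ascoli theorem, such functions have finite nets of compactly supported splines in the norm $\sup_x|g(x)|/(1+x^2)$. This norm dominates the relevant $L^2$-norms up to a constant.

(b) Otherwise there are $f_i\in\cF$ with $I(f_i)\ge1+\eps$ all of whose moments converge to those of $G\sim N(0,1)$. By (a), along a subsequence one spline $q$ satisfies $\Var_{f_i}(\psi_{f_i}-q)\le\eps/2$. Then \eqref{stein} gives
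\[
I(f_i)\le\eps/2+2\E_{f_i}q'-\Var_{f_i}q\ \longrightarrow\ \eps/2+2\Cov(G,q(G))-\Var q(G)\le1+\eps/2,
\]
a contradiction.
\end{proof}

\subsection{Bounds on sample covariances}
We use Theorem 2 of \cite{AZ}. Let $Z$ be a centered random vector in a Euclidean space, with covariance $K$ and $\|\ip{Z,x}\|_6\le C\|\ip{Z,x}\|_2$ for all $x$. Put $Z^\circ=Z1\{\|Z\|^4\le N\|K\|\tr K\}$. If $N/{\bf r}(K)$ is large enough, then $N$ independent copies satisfy
\begin{equation}\label{AZ}
\E\Big\|N^{-1}\sum_iZ_i^\circ\otimes Z_i^\circ-\E Z^\circ\otimes Z^\circ\Big\|\lesssim\|K\|\sqrt{{\bf r}(K)/N}.
\end{equation}

\begin{lemma}\label{cov}
Let $F:\HH\to\R^m$ have Lipschitz constant $O(1)$, and let $\rr+m=o(N)$. The sample covariance of $N$ copies of $(X,F(X))$, centered at the true or the empirical mean, is within $o_P(1)$ of the true covariance in operator norm.
\end{lemma}

\begin{proof}
The bounds below are dimension-free, so we may assume $\dim\HH<\infty$. Let $G\sim N(0,{\rm Id}_m)$ be independent of $X$, and put $Z^\pm=(X,\bar F(X)\pm G)$. By \eqref{poinc},
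\[
\|\ip{Z^\pm,(x,y)}\|_6\lesssim\|\Sigma^{1/2}x\|+\|y\|\lesssim\|\ip{Z^\pm,(x,y)}\|_2 .
\]
The covariance $K$ of $Z^\pm$ has $\|K\|\asymp1$ and $\tr K=o(N)$. The truncation level for $\|Z^\pm\|$ is therefore $\gtrsim N^{1/4}$ and of larger order than $\E\|Z^\pm\|$. By \eqref{poinc} with $l=8$, it is exceeded with probability $O(N^{-2})$. Truncation is thus negligible, and \eqref{AZ} gives consistency for $Z^+$ and $Z^-$. Average their two sample covariances and subtract that of $(0,G)$, which is also consistent. Finally, the empirical mean of $(X,\bar F(X))$ has norm $o_P(1)$.
\end{proof}

\subsection{Rotations and influence functions}
For $x\perp\theta$ put $A_x=x\otimes\theta-\theta\otimes x$. Suppose $x=\Gamma^{1/2}y$ with $y=\sum_s y_s\theta_s\perp\ker\Gamma$. Define
\[
\ell_x=S\sum_{s\ne r}y_s\psi_s(\xi_s)-\lambda^{-1/2}\psi_r(\xi_r)\ip{x,Y},\qquad\text{so that}\quad\|\ell_x\|_2\lesssim\|y\| .
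\]
This is the score function of the path $t\mapsto e^{tA_x}X$. Indeed, \eqref{stein} applied to each coordinate gives
\begin{equation}\label{rot}
\E F(X)\ell_x=\E\ip{\nabla F(X),A_xX}
\end{equation}
for $F\in C^1$ with $F,\nabla F$ of polynomial growth.

Given $k$ and a unit vector $u$, let
\[
c_s=\frac{\lambda\sqrt{\lambda_s}\,\ip{u,\theta_s}}{I_s^{(k)}\lambda^2+I_r\lambda_s^2-2\lambda\lambda_s},\qquad v=\sum_{s\ne r}\sqrt{\lambda_s}\,c_s\theta_s,
\]
\begin{equation}\label{Lk}
\Lambda_k=\ell_v-S\sum_{s\ne r:\ \ord(f_s)>k}c_s\tilde\psi_s(\xi_s).
\end{equation}
The denominators are at least $(\lambda-\lambda_s)^2\ge a^{-2}$. Hence $|c_s|\le a^2\sqrt{\lambda_s}\,|\ip{u,\theta_s}|$ and $\|v\|\le a^2$. Terms with different $s$ are orthogonal, and $\E\xi_s\psi_s(\xi_s)=1$. Expanding the products gives
\begin{equation}\label{ids}
\E\Lambda_k\ell_x=\ip{u,x},\qquad\E\Lambda_k^2=\ip{u,v}=V_k\le a^2,
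\end{equation}
where $V_k=V_k(P;u)$ is defined in \eqref{Vk}.

\section{Main Results}

Assumption \ref{A} is in force from now on. The observations $X_1,\dots,X_n$ are i.i.d.\ with law $P\in\cP(\rr_n)$. The space $\HH$ and the unit vector $u$ may depend on $n$.

\begin{thm}\label{upper}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $k\in\{2,\infty\}$ and $\rr_n=o(n)$.
\item[(b)] $3\le k<\infty$, $\HH=\R^p$ with $p\le n^{O(1)}$, $\rr_n=O(n^\alpha)$ for some $\alpha<2/k$, and
\begin{equation}\label{sep}
\inf_{f\in\cF:\ \ord(f)\le k}\ \max_{3\le j\le k}|\kappa_j(f)|>0 .
\end{equation}
\end{enumerate}
Then there are estimators $T_n$ and $\hat V_n$ such that, uniformly in $P\in\cP(\rr_n)$,
\[
\sqrt n\,(T_n-\ip{\theta,u})=\frac1{\sqrt n}\sum_{i=1}^n\Lambda_k(X_i)+o_P(1),\qquad\hat V_n=V_k(P;u)+o_P(1).
\]
For each $\sigma_0>0$, $(n/\hat V_n)^{1/2}(T_n-\ip{\theta,u})$ converges in distribution to $N(0,1)$, uniformly over $P$ with $V_k\ge\sigma_0^2$. If $k<\infty$ and $\dim\HH\le n^{O(1)}$, both estimators run in polynomial time.
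\end{thm}

Condition \eqref{sep} is automatic if $\cF$ is finite.

To state the lower bounds, let $\mathcal N_{n,c}(P)$ be the set of laws of $e^{A_x}X$ with $X\sim P$, $x\perp\theta$ and $\|x\|\le c/\sqrt n$. If $\theta(P)=e$ and $c\le\sqrt n$, this set lies in $\cP(\rr_n)$. Define the local risk
\[
R_{n,c}(T;P)=\sup_{P'\in\mathcal N_{n,c}(P)}\E_{P'}\min\big\{n(T-\ip{\theta(P'),u})^2,\ 4c^2\big\}.
\]

\begin{thm}\label{info}
For every $P\in\cP(\rr_n)$ with $\theta(P)=e$, every estimator $T$ and every $1\le c\le\sqrt n$,
\[
R_{n,c}(T;P)\ge V_\infty(P;u)-C\big(c^{-1}+c^2n^{-1/2}\big).
\]
\end{thm}

Thus $V_\infty$ is the exact efficiency bound when $\rr_n=o(n)$. We next consider models on which $V_k$ takes its place for feasible estimators.

\begin{definition}\label{blocks}
Let $2\le k<\infty$, $\rr_n=o(n)$ and $\HH=\R^p$ with $p\le n^{O(1)}$. A sequence $P_n\in\cP(\rr_n)$ with $\theta(P_n)=e$ is a \emph{block model of level $k$} if there is a fixed number of disjoint sets of indices $s\neq r$, called blocks, each of size $d=d_n\to\infty$, with the following properties.
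\begin{itemize}
\item In block $b$ all eigenvalues equal $\gamma_b>0$. Exactly $\lfloor\pi_bd\rfloor$ of its scores have density $f_{[b]}$, and the others are Gaussian. The objects $\gamma_b$, $\pi_b\in(0,1)$ and $f_{[b]}$ do not depend on $n$.
\item $k<\ord(f_{[b]})<\infty$, and $f_{[b]}/\varphi$ is bounded away from $0$ and $\infty$.
\item Every score $\xi_s$, $s\ne r$, outside the blocks is Gaussian or has order at most $k$.
\item $V_k(P_n;u)$ converges to a limit $V$.
\end{itemize}
\end{definition}

Let $P_n^U$ be obtained by applying an orthogonal transformation $U_b$ to the span of each block. Neither $\Sigma$ nor $V_k(P_n^U;u)$ depends on $U=(U_b)$. With $dU$ denoting Haar probability measure, put
\[
\mathcal R(T)=\lim_{c\to\infty}\liminf_{n\to\infty}\int R_{n,c}(T_n;P_n^U)\,dU .
\]
We average over $U$ because a supremum would only reflect the exceptional orientations in which $u$ avoids the non-Gaussian directions of the blocks.

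The problem ${\rm NGCA}(f)$ in dimension $d'$ is the following \cite{BKSSM,DKS}. One observes i.i.d.\ vectors in $\R^{d'}$. Under the null hypothesis they are standard normal. Under the alternative they have density $f$ along an unknown, uniformly distributed direction, and are independently standard normal on its orthogonal complement.

\begin{thm}\label{reduction}
Let $P_n$ be a block model of level $k$. Suppose that a polynomial-time estimator satisfies $\mathcal R(T)<V$. Then there is a block $b$ with the following property. For every $\eta>0$ and infinitely many $n$, ${\rm NGCA}(f_{[b]})$ in dimension $d_n-\lfloor\pi_bd_n\rfloor+1$ can be solved from $O(n)$ observations, in time $n^{O(1)}$, with both error probabilities at most $\eta$.
\end{thm}

For polynomial estimators no hardness hypothesis is needed. Define $\mathcal R^*$ as $\mathcal R$, but without the truncation of the loss at $4c^2$.

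\begin{thm}\label{lowdeg}
Let $P_n$ be a block model of level $k$ with covariance $\Sigma_n$. Let $T_n$ be polynomials in the coordinates of the data such that
\[
n\Big(\frac{1+\deg T_n}{d_n}\Big)^{(k+1)/2}\to0 .
\]
Suppose that, for each $c$, $n\E_P(T_n-\ip{\theta(P),u})^2$ is bounded uniformly in $n$ and in $P\in\cP(\rr_n)$ with $\|\Sigma(P)-\Sigma_n\|\le c/\sqrt n$. Then $\mathcal R^*(T)\ge V$.
\end{thm}

The following standard conjecture is supported by statistical query, low-degree and sum-of-squares lower bounds \cite{DKS,DuH,DKPP}.

\begin{conjecture}\label{conj}
Let $f$ be a fixed density with mean $0$ and variance $1$ such that $f/\varphi$ is bounded away from $0$ and $\infty$. Let $\beta<\ord(f)/2$. No polynomial-time test solves ${\rm NGCA}(f)$ from $(d')^\beta$ observations, with both error probabilities at most $1/4$, for infinitely many $d'$.
\end{conjecture}

\begin{corollary}\label{stair}
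Let $k\ge2$ and $2/(k+1)<\alpha<2/k$. Let $P_n$ be a block model of level $k$ with $d_n\asymp\rr_n\asymp n^\alpha$, and assume \eqref{sep} if $k\ge3$. Then
\[
\min_{\text{all }T}\mathcal R(T)=\liminf_n\int V_\infty(P_n^U;u)\,dU ,
\]
and, if Conjecture \ref{conj} holds,
\[
\min_{\text{polynomial-time }T}\mathcal R(T)=\lim_nV_k(P_n;u).
\]
The second value is strictly larger than the first if the projection of $u$ on some block stays bounded away from zero.
\end{corollary}

\begin{proof}
Rotating $P$ has the same effect on $V_k$ as rotating $u$ in the opposite direction. So $V_k$ varies by $O(c/\sqrt n)$ on $\mathcal N_{n,c}(P)$, and Theorem \ref{upper} gives both upper bounds. The lower bounds follow from Theorems \ref{info} and \ref{reduction}, because $n\asymp d_n^{1/\alpha}$ and $1/\alpha<(k+1)/2$. For the last claim, note that $I(f_{[b]})>1$. Moreover, for $s$ in block $b$, the average of $\ip{u,U_b\theta_s}^2$ is $1/d$ times the squared norm of the projection of $u$ on the block.
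\end{proof}

\begin{remark}
The ratio of the two values can be arbitrarily large. Take $r=1$, $\lambda_1=1$, $f_1=\varphi$, and one block with parameters $(1/2,\pi,f)$ whose span contains $u$. The two values are
\[
2(1-\pi)+\frac{2\pi}{4I(f)-3}\qquad\text{and}\qquad2 .
\]
Let $f=\varphi\cdot(1+\chi_0\cos(M\,\cdot)+\chi_1)$, where $\chi_0$ is a smooth bump of height $1/4$. For large $M$, a small smooth compactly supported $\chi_1$ gives $f$ unit mass, mean $0$, variance $1$ and any prescribed order. Each such $f$ satisfies (i) and (ii) of Assumption \ref{A}, and $I(f)\to\infty$ as $M\to\infty$. Now take $\pi$ close to $1$. In this example the Gaussian variance \eqref{gauss} is far from efficient, but under Conjecture \ref{conj} it is optimal in polynomial time.
\end{remark}

\begin{remark}
Scores of order $j$ become usable when the effective rank falls below $n^{2/j}$. For symmetric scores with nonzero kurtosis the threshold is $\sqrt n$, which is also where the bias of the sample eigenvector starts to matter \cite{KLN}. We do not treat the critical exponents $\alpha=2/j$, nor lower bounds for blocks without Gaussian scores. The estimators are designed to identify the bounds. Their tuning is asymptotic, and for $k\ge3$ the exponent in their running time is large.
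\end{remark}

\section{Proof of Theorem \ref{upper}}

Write $\rr=\rr_n$ and fix $0<\eps<\min(1/a,1/10)$. Split the sample into five parts of size $N=\lfloor\eps n\rfloor$ and a sixth part containing the rest. We construct an estimator for this $\eps$, and let $\eps\to0$ at the end. Until then, $o_P$ and $O_P$ refer to $n\to\infty$ with $\eps$ fixed. On events of vanishing probability where a formula is undefined, its value is set to zero.

The first part of the sample is used to find directions. The following result is proved in Section \ref{sec:dir}.

\begin{proposition}\label{dir}
Under the conditions of Theorem \ref{upper}, one can compute from $N$ observations vectors $w_1,\dots,w_m$ with
\[
m\le m_n=o(n),\qquad \sum_i\ip{w_i,x}^2\le4\|x\|^2\quad(x\in\HH),
\]
such that, for some $\delta_n\to0$ and with probability tending to one:
\begin{enumerate}
\item[(W1)] if $\ord(f_s)\le k$ and $\lambda_s(I_s-1)\ge\eps$, then some $w_i$ is within $\delta_n$ of $\pm\theta_s$;
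\item[(W2)] if $k<\infty$, there are distinct indices $s(i)$ with $\ord(f_{s(i)})\le k$ such that each $w_i$ is within $\delta_n$ of $\pm\theta_{s(i)}$.
\end{enumerate}
For $k<\infty$ the running time is polynomial, with an exponent independent of $\eps$.
\end{proposition}

We condition on such a system. Since $\cF$ is closed under reflection, we may take the signs to be positive. (The sign is immaterial if $s(i)=r$, because $\ip{\theta_r,Y}=0$.) We work with functions
\begin{equation}\label{ridge}
h(y)=\ip{b,y}+\sum_{i\le m}p_i(\ip{w_i,y}),\qquad\|b\|^2+\sum_i\big(\|p_i'\|_\infty^2+\|p_i''\|_\infty^2\big)\le C_\eps .
\end{equation}
Both $h$ and $\nabla h$ are $C_\eps$-Lipschitz, and $\sum_i\|p_i''\|_\infty\le C_\eps\sqrt m$.

\subsection{Three debiased eigenvectors}
Let $\hat\theta^1,\hat\theta^2,\hat\theta^3$ be the $r$-th unit sample eigenvectors from parts three to five, signed so that $\ip{\hat\theta^i,e}\ge0$. For $\{i,j,l\}=\{1,2,3\}$ put
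\[
t_i=\Big(\frac{\ip{\hat\theta^j,\hat\theta^l}}{\ip{\hat\theta^i,\hat\theta^j}\ip{\hat\theta^i,\hat\theta^l}}\Big)^{1/2}\hat\theta^i .
\]
This is a symmetric variant of the correction in \cite{KLN}.

\begin{lemma}\label{pilot}
We have $\|t_i-\theta-\Delta_i\|=o_P(n^{-1/2})$, where $\Delta_i\perp\theta$ depends only on the observations used for $\hat\theta^i$, and
\begin{equation}\label{iso}
\E\ip{\Delta_i,x}^2\le8a^2\|x\|^2/N\quad(x\in\HH),\qquad\E\|\Delta_i\|^2\le4a^2\rr/N .
\end{equation}
\end{lemma}

\begin{proof}
Consider one part, with $r$-th sample eigenpair $(\hat\lambda,\hat\theta)$. Put
\[
\hat\Gamma=N^{-1}\sum_j Y_j\otimes Y_j,\qquad z=N^{-1}\sum_j S_jY_j,\qquad\hat c=\ip{\hat\theta,\theta}.
\]
By Lemma \ref{cov} and the spectral gap, $\hat\lambda$, $\hat\theta$ and $\hat\Gamma$ are consistent in norm. Applying $\Pi$ to the eigenvalue equation gives, with probability tending to one,
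\[
\hat\theta=\hat c\,\big(\theta+(\hat\lambda-\hat\Gamma)^{-1}z\big).
\]
The singular value $\hat\lambda^{1/2}$ is an $N^{-1/2}$-Lipschitz function of the data. By \eqref{poinc}, there is a nonrandom $\lambda^\circ$ with $\hat\lambda-\lambda^\circ=O_P(n^{-1/2})$, and necessarily $\lambda^\circ-\lambda\to0$. Let
\[
\Delta=1_E\,(\lambda^\circ-\hat\Gamma)^{-1}z,\qquad E=\{\|\hat\Gamma-\Gamma\|\le1/(4a)\}.
\]
Given the $Y_j$, this vector is centered with covariance $1_E\lambda N^{-1}(\lambda^\circ-\hat\Gamma)^{-2}\hat\Gamma$. This proves \eqref{iso} for large $n$. Since $\E\|z\|^2\le\rr/N\to0$, the resolvent identity gives $\hat\theta=\hat c\,(\theta+\Delta+o_P(n^{-1/2}))$.

For two different parts, $\E\ip{\Delta_i,\Delta_j}^2\lesssim\rr/N^2=o(1/n)$. Hence $\ip{\hat\theta^i,\hat\theta^j}=\hat c_i\hat c_j(1+o_P(n^{-1/2}))$, and the factor $\hat c_i$ cancels in $t_i$.
\end{proof}

We will repeatedly use the following consequence of \eqref{iso}. If $x$ is independent of $\Delta_i$ and $\|x\|=o_P(1)$, then $\ip{x,\Delta_i}=o_P(n^{-1/2})$.

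The next lemma is the main step of the upper bound. A subscript $X$ denotes integration over a new observation only.

\begin{lemma}\label{drift}
Let $\|g'\|_\infty+\|g''\|_\infty\le C_\eps$, and let $h$ satisfy \eqref{ridge} and be independent of parts three to five. Then
\begin{align*}
&\Cov_X\big(g(\ip{X,t_1}),\ h(X-\ip{X,t_2}t_3)\big)\\
&\qquad=\E g'(S)\,\ip{\E_X Yh(Y),\Delta_1}-\Cov(S,g(S))\,\ip{\E_X\nabla h(Y),\Delta_3}+o_P(n^{-1/2}).
\end{align*}
\end{lemma}

\begin{proof}
Condition on $h$. By \eqref{poinc}, the left side is Lipschitz in $(t_1,t_2,t_3)$ on bounded sets. We may therefore replace $t_i$ by $\theta+\Delta_i$. Put $S'=S+\ip{Y,\Delta_2}$ and $Y'=Y-\ip{Y,\Delta_2}\theta$. The two arguments of the covariance become
\[
G=g(S+\ip{Y,\Delta_1}),\qquad H=h(Y'-S'\Delta_3).
\]
With norms taken over $X$, \eqref{poinc} gives
\begin{equation}\label{L4}
\|G-g(S)\|_4+\|H-h(Y)\|_4=o_P(1).
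\end{equation}
Write $H=H_0+H_1$ with $H_0=\E_X[H\mid S]$. Then $\|H_1-\bar h(Y)\|_2=o_P(1)$.

\emph{The term $H_1$.} Fix $\Delta_2,\Delta_3$. Let $F(S,Y)$ be square integrable and $C^1$ in $Y$ with bounded gradient. The Poincar\'e inequality, applied conditionally on $S$, gives
\[
|\E_XFH_1|\le\big(C_P\E_X\|\nabla_YF\|^2\big)^{1/2}\|H_1\|_2 .
\]
By the Riesz representation theorem, there is a random vector $\Xi=\Xi(X)$ with $\E_X\|\Xi\|^2\le C_P\|H_1\|_2^2$ such that $\E_XFH_1=\E_X\ip{\nabla_YF,\Xi}$ for all such $F$. It does not depend on $\Delta_1$. For $F=G-g'(S)\ip{Y,\Delta_1}$ we obtain
\[
|\E_XFH_1|\le\|g''\|_\infty\,\E_X|\ip{Y,\Delta_1}\ip{\Xi,\Delta_1}| .
\]
By \eqref{iso} and the Cauchy--Schwarz inequality, the mean of the right side over $\Delta_1$ is at most
\[
C_\eps n^{-1}\E_X\|Y\|\|\Xi\|\le C_\eps\|H_1\|_2\sqrt\rr/n=o_P(n^{-1/2}).
\]
The vector $\E_X[g'(S)YH_1]$ is independent of $\Delta_1$ and within $o_P(1)$ of $\E g'(S)\,\E_X Yh(Y)$. Thus $\Cov_X(G,H_1)$ gives the first term of the expansion.

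\emph{The term $H_0$.} By Taylor's formula,
\[
|H-h(Y')+S'\ip{\nabla h(Y'),\Delta_3}|\le(S')^2\omega,\qquad\omega=\sum_i\|p_i''\|_\infty\ip{w_i,\Delta_3}^2 .
\]
Here $\E\omega\le C_\eps\sqrt m/n=o(n^{-1/2})$. Since $Y'$ does not involve $S$,
\[
H_0={\rm const}-S\ip{\E_X\nabla h(Y'),\Delta_3}+O\big((S^2+\|\Delta_2\|^2)\,\omega\big).
\]
Therefore
\[
\Cov_X(G,H_0)=-\ip{\Cov_X(G,S)\,\E_X\nabla h(Y'),\Delta_3}+o_P(n^{-1/2}).
\]
The vector paired with $\Delta_3$ is independent of $\Delta_3$ and within $o_P(1)$ of $\Cov(g(S),S)\,\E_X\nabla h(Y)$. This gives the second term.
\end{proof}

\subsection{Estimation of the influence function}
Let $q_1,\dots,q_L$ be as in Lemma \ref{dict}(a), and let $q_0(x)=x$. Define
\[
\Phi(y)=\big(y,\ (q_l(\ip{w_i,y}))_{i\le m,\,1\le l\le L}\big)\in\HH\oplus\R^{mL}.
\]
For $B=(\beta_0,\dots,\beta_L)\in(\HH\oplus\R^{mL})^{L+1}$ put $h_l=\ip{\beta_l,\Phi}$ and
\[
\Lambda_B=\sum_{l=0}^L\bar q_l(S)\,\bar h_l(Y).
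\]
If $\|B\|\le C_\eps$, the functions $h_l$ satisfy \eqref{ridge}. Define linear operators $\Omega$, $D_1$, $D_2$ and $D=D_1-D_2$ by
\[
\ip{B,\Omega B}=\E\Lambda_B^2=\sum_{l,l'}\Cov(q_l(S),q_{l'}(S))\Cov(h_l(Y),h_{l'}(Y)),
\]
\[
D_1B=\Pi\sum_l\Cov(S,q_l(S))\,\E\nabla h_l(Y),\qquad D_2B=\sum_l\E q_l'(S)\,\E Yh_l(Y).
\]
Their norms are at most $C_\eps$. By \eqref{rot},
\begin{equation}\label{D}
\E\Lambda_B\ell_x=\ip{DB,x}.
\end{equation}

\begin{lemma}\label{oracle}
Uniformly over $\|B\|\le C_\eps$,
\begin{equation}\label{pyth}
\|\Lambda_B-\Lambda_k\|_2^2=\ip{B,\Omega B}-V_k-2\ip{DB-\Pi u,v}+o(1).
\end{equation}
Moreover, there are a constant $M_\eps$ and a vector $B^\circ$ such that
\[
\|B^\circ\|\le M_\eps,\qquad DB^\circ=\Pi u,\qquad\|\Lambda_{B^\circ}-\Lambda_k\|_2^2\le C\eps+o(1).
\]
\end{lemma}

\begin{proof}
We first show that, to leading order, errors in the directions only produce a linear term. Consider any set of indices $i$ with $\|w_i-\theta_{s(i)}\|\le\delta_n$ for distinct $s(i)$. Let $p_i$ be as in \eqref{ridge}, and put
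\[
Y^i=\ip{\theta_{s(i)},Y},\qquad b=\sum_i\E p_i'(Y^i)\,(w_i-\theta_{s(i)}).
\]
Then $\|b\|\le C_\eps$, and we claim that
\begin{equation}\label{replace}
\Var\Big(\sum_ip_i(\ip{w_i,Y})-\sum_ip_i(Y^i)-\ip{b,Y}\Big)\le C_\eps\delta_n^2 .
\end{equation}
The gradient of the function in parentheses is
\[
\sum_i\big(p_i'(\ip{w_i,Y})-p_i'(Y^i)\big)w_i+\sum_i\big(p_i'(Y^i)-\E p_i'(Y^i)\big)(w_i-\theta_{s(i)}).
\]
The first sum has mean square at most $4\delta_n^2\sum_i\|p_i''\|_\infty^2$. The second has independent centered terms, so its mean square is at most $\delta_n^2\sum_i\|p_i'\|_\infty^2$. Now \eqref{poinc} gives \eqref{replace}.

If $k=\infty$, then $\Lambda_k=\ell_v$. If $k<\infty$, (W2) and \eqref{replace} show that each $h_l(Y)$ is, up to $o(1)$ in $L^2$, a linear form plus a function of scores of order at most $k$. Both are orthogonal to $\tilde\psi_s(\xi_s)$ when $\ord(f_s)>k$. In either case, \eqref{Lk} and \eqref{D} give $\E\Lambda_B\Lambda_k=\ip{DB,v}+o(1)$. Together with \eqref{ids}, this proves \eqref{pyth}.

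To construct $B^\circ$, let $\mathcal A$ be the set of indices $s\ne r$ covered by (W1). Then
\[
\Lambda_k=S\Big(\sum_{s\in\mathcal A}c_s\psi_s(\xi_s)+\sum_{s\notin\mathcal A}c_s\xi_s+\sum_{s\notin\mathcal A,\ \ord(f_s)\le k}c_s\tilde\psi_s(\xi_s)\Big)-\lambda^{-1/2}\psi_r(\xi_r)\ip{v,Y},
\]
where the sums exclude $s=r$. The third sum has variance at most $a^4\eps$, and we drop it. The second is a linear form in $Y$ whose coefficient vector has norm at most $a^2$. For $s\in\mathcal A\cup\{r\}$ we have $\lambda_s\ge\eps/\bar I$. So Lemma \ref{dict}(a) lets us replace $\psi_s(\xi_s)$ by some $\bar q_l(\ip{\theta_s,X})$, and by independence the total squared error is at most $C\eps$. Finally, \eqref{replace} lets us replace the $\theta_s$, $s\in\mathcal A$, by the corresponding $w_i$. We obtain $B'$ with
\[
\|B'\|\le C_\eps,\qquad\|\Lambda_{B'}-\Lambda_k\|_2^2\le C\eps+o(1).
\]

Let $z=\Pi u-DB'$. By \eqref{ids} and \eqref{D}, $\ip{z,x}=\E(\Lambda_k-\Lambda_{B'})\ell_x$ for $x=\Gamma^{1/2}y$. Hence $\|\Gamma^{1/2}z\|\lesssim\|\Lambda_k-\Lambda_{B'}\|_2$. Let $B''$ be the coefficient vector of
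\[
\Lambda_{B''}=S\ip{(\lambda-\Gamma)^{-1}z,Y}.
\]
Then $DB''=z$, $\|B''\|\le a\|z\|\le C_\eps$ and $\|\Lambda_{B''}\|_2\le a\|\Gamma^{1/2}z\|$. Take $B^\circ=B'+B''$.
\end{proof}

From the second part of the sample, compute the $r$-th sample eigenvector $\tilde\theta$, signed by $e$. Define $\hat\Omega,\hat D_1,\hat D_2,\hat D,\hat\Pi$ by replacing $\theta$ with $\tilde\theta$, and all means and covariances with their empirical versions on this part. Here $\E Yh_l(Y)$ is treated as a covariance.

All these operators are consistent in operator norm. With the true $\theta$, this follows from Lemma \ref{cov} for the covariances. For $\E\nabla h_l$ it follows from Hoeffding's inequality and a union bound over the $mL$ means $\E q_l'(\ip{w_i,Y})$. Replacing $\theta$ by $\tilde\theta$ changes the pairs $(S_j,Y_j)$ by $O_P(\|\tilde\theta-\theta\|)=o_P(1)$ in empirical $L^2$-norm, because $\hat\Pi-\Pi$ has rank at most two. This suffices, since $q_l$, $q_l'$ and $\Phi$ are $C_\eps$-Lipschitz.

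As in the generalized method of moments \cite{Han}, we choose the coefficients by minimizing an estimated variance:
\[
\hat B=\mathop{\rm argmin}_B\Big\{\ip{B,\hat\Omega B}+\eps^{-2}\|\hat DB-\hat\Pi u\|^2+\eps M_\eps^{-2}\|B\|^2\Big\}.
\]
Comparison with $B=0$ gives $\|\hat B\|\le C_\eps$. Comparison with $B^\circ$, using \eqref{pyth}, gives
\[
\ip{\hat B,\Omega\hat B}+\eps^{-2}\|D\hat B-\Pi u\|^2\le V_k+C\eps+o_P(1).
\]
Using $V_k\le a^2$ and then \eqref{pyth} again, we conclude that
\begin{equation}\label{Bhat}
\|D\hat B-\Pi u\|\le C\eps+o_P(1),\qquad\|\Lambda_{\hat B}-\Lambda_k\|_2^2\le C\eps+o_P(1).
\end{equation}
In particular, $\hat V=\ip{\hat B,\hat\Omega\hat B}$ satisfies $|\hat V-V_k|\le C\sqrt\eps+o_P(1)$.

\subsection{The estimator}
Let $\hat h_l$ correspond to $\hat B$. Let $\mathbb P_6$ and $\Cov_6$ be the empirical mean and covariance on the sixth part. Put
\[
T=\ip{t_3,u}+\ip{\hat D_2\hat B,t_3-t_1}+\sum_{l=0}^L\Cov_6\big(q_l(\ip{X,t_1}),\ \hat h_l(X-\ip{X,t_2}t_3)\big).
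\]
Condition on the first five parts. Bound \eqref{L4} also holds with $t_i$ in place of $\theta+\Delta_i$. So, in the $l$-th covariance, the product of the centered arguments is within $o_P(1)$ in $L^2$ of $\bar q_l(S)\bar{\hat h}_l(Y)$. The product of their empirical means is $O_P(1/n)$. Hence the last sum equals its population version plus $\mathbb P_6\Lambda_{\hat B}+o_P(n^{-1/2})$.

By Lemma \ref{drift}, the population version is
\[
\ip{D_2\hat B,\Delta_1}-\ip{D_1\hat B,\Delta_3}+o_P(n^{-1/2}).
\]
The vector $(\hat D_2-D_2)\hat B$ is $o_P(1)$ and independent of the $\Delta_i$. Therefore
\[
T-\ip{\theta,u}=\ip{\Pi u-D\hat B,\Delta_3}+\mathbb P_6(\Lambda_{\hat B}-\Lambda_k)+\mathbb P_6\Lambda_k+o_P(n^{-1/2}).
\]
By \eqref{iso} and \eqref{Bhat}, the first two terms have second moments at most $(C\eps+o_P(1))/n$, conditionally on the first two parts. The third differs from $n^{-1}\sum_{i\le n}\Lambda_k(X_i)$ by a variable with second moment at most $C\eps/n$. Thus
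\[
\limsup_n\ \sup_{P,u}\ P\Big\{\Big|\sqrt n(T-\ip{\theta,u})-n^{-1/2}\sum_i\Lambda_k(X_i)\Big|>\eps^{1/4}\Big\}\le C\sqrt\eps ,
\]
where $C$ does not depend on $\eps$. Letting $\eps=\eps_n\to0$ slowly enough proves both expansions. We may also require $L\le n$. Apart from Proposition \ref{dir}, the construction then consists of linear algebra of polynomial size.

Finally, replacing each $\psi_s$ in $\Lambda_k$ by a centered Lipschitz approximation shows that $\Lambda_k$ is within $C\eps$ in $L^2$ of a variable with $L^4$-norm at most $C_\eps$. The variables $\Lambda_k^2$ are therefore uniformly integrable. Lindeberg's theorem gives the uniform normal limit. \qed

\section{Proof of Proposition \ref{dir}}\label{sec:dir}

For $k=2$ take the empty system. In the other cases we use the cumulant tensors of $X$,
\[
K_j=\sum_s\kappa_j(f_s)\lambda_s^{j/2}\,\theta_s^{\otimes j}.
\]
If a step of the construction fails, the empty system is returned.

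\subsection{The case $k=\infty$}
We use a minimum distance estimator; compare \cite{AY}. Let
\[
\rho(P,P')=\sup_{\|x\|\le1}|\E_Pe^{i\ip{x,X}}-\E_{P'}e^{i\ip{x,X}}|.
\]
By symmetrization and contraction, the empirical measure is at expected distance $\lesssim\sqrt{\rr/N}$ from $P$. Choose $\hat P$ in a countable $\rho$-dense subset of $\cP(\rr)$ so that its distance to the empirical measure is within $1/n$ of the infimum. Then $\rho(\hat P,P)=o_P(1)$. Return those basis vectors of $\hat P$ whose eigenvalues are at least $\sqrt{\rr/n}$. They are orthonormal, and there are at most $\sqrt{\rr n}=o(n)$ of them.

The characteristic functions of $\ip{x,X}$, $\|x\|\le1$, have uniformly bounded derivatives of every order. Their uniform closeness on $[-1,1]$ therefore implies closeness of each derivative at zero. By polarization, the cumulant tensor $\hat K_j$ of $\hat P$ is within $o_P(1)$ of $K_j$ as a multilinear form, for each fixed $j$.

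Suppose $\lambda_s(I_s-1)\ge\eps$. By Lemma \ref{dict}(b), for some $3\le j\le J_\eps$ the operator $K_j(\theta_s,\dots,\theta_s,\cdot,\cdot)$ is a multiple of $\theta_s\otimes\theta_s$ whose coefficient is bounded away from zero. The operator $\hat K_j(\theta_s,\dots,\theta_s,\cdot,\cdot)$ is within $o_P(1)$ of it, uniformly in $s$. By the Weyl and Davis--Kahan inequalities, it has a simple eigenvalue bounded away from zero whose eigenvector is within $o_P(1)$ of $\pm\theta_s$. This operator is diagonal in the basis of $\hat P$, so that eigenvector is a basis vector. By the formula for $\hat K_j$, the variance of $\hat P$ along it is bounded away from zero, so it is returned. This proves (W1).

\subsection{The case $3\le k<\infty$}
In this subsection $\otimes$ is the Kronecker product and $\top$ is transposition without conjugation. Fix $j\in\{3,\dots,k\}$ and put $b_s=\kappa_j(f_s)\lambda_s^{j/2}$.

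\emph{Step 1: a matrix estimate.} Following Good \cite{Good}, combine $j$ observations into
\[
Z=j^{-1/j}\sum_{l=1}^je^{2\pi il/j}X_l\in\mathbb C^p .
\]
The joint cumulants of the coordinates of $Z$ vanish in orders $1,\dots,j-1$ and equal $K_j$ in order $j$. Thus $\E Z^{\otimes q}=0$ for $1\le q<j$, and $\E Z^{\otimes j}=K_j$.

Let $A$ be a symmetric complex tensor of order $1\le q<j$, with slices $A_1,\dots,A_p$. The polynomial $A^\top Z^{\otimes q}$ is centered, so \eqref{poinc} gives
\[
\E|A^\top Z^{\otimes q}|^2\lesssim\sum_l\E|A_l^\top Z^{\otimes(q-1)}|^2 .
\]
By induction, $\|\E Z^{\otimes q}(Z^{\otimes q})^*\|\lesssim1$.

Write $\xi\prec x$ if $\|\xi\|_l=O(n^\delta x)$ for all $l\ge1$ and $\delta>0$. This relation is preserved by products and by maxima over polynomially many variables. By \eqref{poinc}, $\|Z\|\prec\sqrt\rr$ and $\max_s|Z^\top\theta_s|\prec1$.

Form independent copies $Z_i,Z_i'$, $i\le N'=\lfloor N/(2j)\rfloor$. Let $q=\lfloor j/2\rfloor$, $z_i=Z_i^{\otimes q}$ and $z_i'=(Z_i')^{\otimes q}$. We use two standard inequalities for matrices of polynomial size and fixed $l$ (\cite[Appendix A]{CGT}, \cite[Chapter 4]{Tro}).
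\begin{itemize}
\item For independent positive semidefinite $W_i$, the $L^l$-norm of $\|\sum W_i\|$ is $O(\|\sum\E W_i\|+\log n\,\|\max_i\|W_i\|\|_l)$.
\item For fixed $M_i$ and independent signs or standard normal variables $\sigma_i$, the $L^l$-norm of $\|\sum\sigma_iM_i\|$ is $O(\sqrt{\log n})\max\{\|\sum M_iM_i^*\|,\|\sum M_i^*M_i\|\}^{1/2}$.
\end{itemize}
Since $\rr^q\lesssim n$, the first gives $\|\sum z_iz_i^*\|\prec n$.

Let $A(\cdot)$ be a random matrix-valued function of polynomial size, independent of the $Z_i$, with $\|A(Z_i)\|\prec x$. Put $M_i=z_iz_i^\top\otimes A(Z_i)$. Both $\|\sum M_iM_i^*\|$ and $\|\sum M_i^*M_i\|$ are at most
\[
\max_i\|z_i\|^2\|A(Z_i)\|^2\ \Big\|\sum_i z_iz_i^*\Big\|\prec\rr^qx^2n .
\]
Conditional symmetrization and the second inequality yield
\begin{equation}\label{NCK}
\Big\|\frac1{N'}\sum_i\big(M_i-\E[M_i\mid A]\big)\Big\|\prec x\sqrt{\rr^q/n}.
\end{equation}

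If $j$ is even, put $\hat M=(N')^{-1}\sum z_iz_i^\top$ and use \eqref{NCK} with $A=1$.

If $j$ is odd, we use a device from \cite{HSS}. Put
\[
A(x)=\frac1{N'}\sum_i(x^\top Z_i')\,z_i'(z_i')^\top,\qquad\hat M=\frac1{N'}\sum_iz_iz_i^\top\otimes A(Z_i).
\]
For fixed $x$ we have $\|\E A(x)\|=\max_s|b_s\,x^\top\theta_s|$. Also $|Z_1^\top Z_i'|\prec\sqrt\rr$. So \eqref{NCK}, applied to the primed sample, gives $\|A(Z_1)\|\prec1+\sqrt{\rr^{q+1}/n}$. A second application gives
\[
\|\hat M-\E[\hat M\mid Z']\|\prec\sqrt{\rr^q/n}+\rr^{j/2}/n .
\]
The two samples play symmetric roles in $\hat M$, so the same bound holds for $\hat M-\E[\hat M\mid Z]$. By Jensen's inequality it also holds for the conditional mean of the latter given $Z'$, which is $\E[\hat M\mid Z']-\E\hat M$.

In both cases replace $\hat M$ by its real part, a symmetric matrix. Since $\alpha j<2$, there is $\delta>0$ such that, with probability tending to one,
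\[
\|\hat M-M\|\le n^{-\delta},\qquad M=\E\hat M=\sum_sb_s'\,\theta_s^{\otimes h}(\theta_s^{\otimes h})^\top .
\]
Here $(h,b_s')=(j/2,b_s)$ for even $j$, and $(h,b_s')=(j-1,b_s^2)$ for odd $j$. In both cases $h\ge2$.

\emph{Step 2: extracting the directions.} We use Gaussian contractions, as in \cite{MSS,SS}. Let $\eta=1/\log n$ and $F(x)=x^2/(x^2+\eta^2)$. The resolvent identity gives $\|F(\hat M)-F(M)\|\le n^{-\delta}/\eta$. The matrix $F(M)$ has the same form as $M$, with coefficients $F_s=F(b_s')\in[0,1]$.

View these matrices as tensors of order $2h$. Consider the two $p\times p^{2h-1}$ flattenings that single out the first row index and the first column index. Find $\tilde M$ with $\|\tilde M-F(\hat M)\|\le\eta^2$ such that both flattenings of $\tilde M$ have norm at most $2$. This is a semidefinite feasibility problem, and $F(M)$ satisfies it with slack.

For a tensor $G$ of order $2h-2$, let $\tilde M[G]$ be the symmetric part of the $p\times p$ matrix obtained by contracting the other indices of $\tilde M$ with $G$. For every unit vector $x$,
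\begin{equation}\label{diag}
\Big\|\tilde M[x^{\otimes(2h-2)}]-\sum_sF_s\ip{x,\theta_s}^{2h-2}\theta_s\theta_s^\top\Big\|\le2\eta^2 .
\end{equation}
For a standard Gaussian tensor $G$, the bounds on the flattenings and the second matrix inequality above give $\E\|\tilde M[G]\|\lesssim\sqrt{\log n}$.

A trial proceeds as follows. Draw $G$, and let $x$ be a top eigenvector of $\tilde M[G]$. Let $w$ be a top eigenvector of $\tilde M[x^{\otimes(2h-2)}]$. Accept $w$ if its eigenvalue is at least $2/3$.

The coefficients in \eqref{diag} are nonnegative and sum to at most one. So, for large $n$, acceptance implies that one of them is at least $0.6$ and all others are at most $0.4$. An accepted $w$ is therefore within $O(\eta^2)$ of some $\pm\theta_s$ with $F_s\ge0.6$. For this $s$ we have $|b_s'|\ge\eta$, hence $\ord(f_s)\le k$ and $\lambda_s\gtrsim\eta$.

Conversely, suppose $F_s\ge0.9$. Write $G=g\,\theta_s^{\otimes(2h-2)}+G'$, where $g\sim N(0,1)$ is independent of $G'$. By Jensen's and Markov's inequalities, $\|\tilde M[G']\|\le C\sqrt{\log n}$ with probability at least $1/2$. For any constant $C'$, the event $g\ge C'\sqrt{\log n}$ has probability $n^{-O(1)}$. If both occur and $C'$ is large, then \eqref{diag} applied to $\theta_s$ gives $\ip{x,\theta_s}^{2h-2}\ge0.9$. The trial is then accepted and finds $\pm\theta_s$. Thus polynomially many trials find all such $\theta_s$ with probability tending to one, and the exponent does not depend on $\eps$.

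\emph{Step 3: conclusion.} Pool the accepted vectors over $j=3,\dots,k$. Keep a maximal subset whose pairwise inner products are at most $1/2$ in absolute value. Its elements are within $O(\eta^2)$ of distinct vectors $\pm\theta_s$ with $\lambda_s\gtrsim\eta$. So there are $O(\rr\log n)=o(n)$ of them. By \eqref{sep}, every $s$ in (W1) has $|b_s'|\ge c_\eps$ for some $j$, and is therefore represented.

Finally, move each retained vector by at most $\eta$ so that the matrix with these columns has norm at most $2$. This is again a semidefinite feasibility problem, and the vectors $\pm\theta_s$ satisfy it with slack. The resulting system satisfies (W1) and (W2) with $\delta_n=2\eta$. \qed

\section{Proof of Theorem \ref{info}}\label{sec:vt}

We use the identity underlying van Trees' inequality \cite{GL}, in a form that is needed again in the next section. Take the vector $v$ associated with any $k$. Put $A=A_v$ and $\tau(t)=\ip{e^{tA}\theta,u}$. By \eqref{ids}, $\tau'(t)=V_k+O(|t|)$.

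Let $t$ have a density $\varpi$ of squared-cosine shape on $|t|\le c/(a^2\sqrt n)$, so that $\|(\varpi'/\varpi)(t)\|_2\lesssim\sqrt n/c$. Let $X_1,\dots,X_n\sim P$ be independent of $t$. Integration by parts in $t$ and \eqref{rot} give
\[
\E\Big[F(e^{tA}X_1,\dots,e^{tA}X_n)\Big(\sum_i\ell_v(X_i)+\frac{\varpi'}{\varpi}(t)\Big)\Big]=0
\]
for smooth cylinder functions $F$ that are bounded together with their gradients. Such functions determine finite signed measures. The identity therefore holds for every square integrable $F$.

Let $T^c$ be the projection of $T$ onto $[\tau(0)-c/\sqrt n,\ \tau(0)+c/\sqrt n]$, evaluated on the observations in a uniformly random order. Put
\begin{equation}\label{R}
R=\sqrt n\,\big(T^c(e^{tA}X_1,\dots,e^{tA}X_n)-\tau(t)\big).
\end{equation}
Then $|R|\le2c$ and $\E R^2\le R_{n,c}(T;P)$. Since $-\int\tau\varpi'=\int\tau'\varpi$, the identity yields
\begin{equation}\label{vT}
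\E\Big[R\,\frac1{\sqrt n}\sum_i\ell_v(X_i)\Big]\ge V_k-\frac{Cc}{\sqrt n}-\frac Cc\|R\|_2 .
\end{equation}
For $k=\infty$ the left side is at most $\|R\|_2\sqrt{V_\infty}$. Hence $\|R\|_2\ge\sqrt{V_\infty}-C/c-c^2/\sqrt n$. Since $V_\infty\le a^2$, the theorem follows. \qed

\section{Proofs of Theorems \ref{reduction} and \ref{lowdeg}}

\subsection{Proof of Theorem \ref{reduction}}

\emph{Step 1: a better estimator correlates with the hidden scores.}
Choose $V'$ with $\mathcal R(T)<V'<V$. Within a block, $\lambda_s=\gamma_b$ and $I_s^{(k)}=1$. The block component of $v$ is therefore a fixed multiple of that of $u$, and $v$ does not depend on $U$.

Draw $U$ from Haar measure and define $R$ by \eqref{R} with $P=P_n^U$. For each $c$ we have $\E R^2\le V'$ along a subsequence. By \eqref{ids} and the Cauchy--Schwarz inequality,
\[
\E\Big[R\,n^{-1/2}\sum_i\Lambda_k(X_i)\Big]\le\sqrt{V'V}+o(1).
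\]
Subtract this from the average of \eqref{vT} over $U$. By symmetry in the observations,
\[
\sqrt n\,\E\big[R\,(\ell_v-\Lambda_k)(X_1)\big]\ge V-\sqrt{V'V}-C/c-o(1).
\]
Fix $c$ so large that the right side has a positive limit. Constants may now depend on $c$.

By \eqref{Lk}, the left side is a sum over blocks. Along a further subsequence, one block contributes at least a positive constant. Drop its index, identify its span with $\R^d$, and put $m=\lfloor\pi d\rfloor$. The component of $X_i$ in this block is $\sqrt\gamma\,Uy_i$, where
\[
y_i\sim\mu=f^{\otimes m}\otimes\varphi^{\otimes(d-m)} .
\]
Let $\nu$ be the unit vector along the block component of $v$, and let $\tilde\psi=\tilde\psi_f$. Since $\|v\|\le a^2$, there is $c_1>0$ such that
\begin{equation}\label{corr}
\sqrt n\;\E\Big[R\,S_1\sum_{s\le m}(U^\top\nu)_s\,\tilde\psi(y_{1,s})\Big]\ge c_1 .
\end{equation}

\emph{Step 2: a vector field computed from $2n-2$ observations.}
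Let $\rho$ be the mean of $R$ over everything except $U$ and the pairs $(S_i,y_i)$. It is defined for arbitrary $y_i\in\R^d$ and is symmetric in the pairs. It depends on $U$ and the $y_i$ only through the vectors $Uy_i$. Put
\[
K(y_1,\dots,y_n)=d\sqrt n\;\E_{U,S}\big[S_1\,\rho\;U^\top\nu\big]\in\R^d .
\]
Invariance of Haar measure gives
\begin{equation}\label{equi}
K(Oy_1,\dots,Oy_n)=OK(y_1,\dots,y_n)\qquad\text{for all orthogonal }O .
\end{equation}
Given training vectors $y_i^0,y_i^1$, $2\le i\le n$, define
\[
H(y)=2^{1-n}\sum_{\omega_2,\dots,\omega_n\in\{0,1\}}K(y,y_2^{\omega_2},\dots,y_n^{\omega_n}).
\]
We claim that if $y$ and the training vectors are i.i.d.\ from \emph{any} law, then
\begin{equation}\label{size}
\E\|H(y)\|^2\le d\,\E\rho^2\le4c^2d .
\end{equation}

To prove this, fix $U$ and let $\rho=\sum_J\rho_J$ be the Hoeffding decomposition in the pairs $(S_i,y_i)$. Put $g_J=\E_S[S_1\rho_J]$. Since $\E S_1=0$, $g_J$ vanishes unless $1\in J$. It is centered in each $y_i$ with $i\in J\setminus\{1\}$, and $\|g_J\|_2\le\|\rho_J\|_2$.

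Let $g_U$ be the average of $\sum_Jg_J$ over $\omega$. The terms indexed by different pairs $(J,\omega|_{J\setminus\{1\}})$ are orthogonal, because some training vector occurs in only one of them. Using the symmetry of $\rho$, we get
\[
\|g_U\|_2^2\le\sum_{J\ni1}2^{1-|J|}\|\rho_J\|_2^2=\frac1n\sum_J|J|\,2^{1-|J|}\|\rho_J\|_2^2\le\frac{\|\rho\|_2^2}n .
\]
Now $H=d\sqrt n\,\E_U[g_U\,U^\top\nu]$, and the coordinates of $\sqrt d\,U^\top\nu$ are orthonormal in $L^2(dU)$. Bessel's inequality gives $\|H\|^2\le dn\,\E_Ug_U^2$, which proves \eqref{size}.

If the common law is $\mu$, then \eqref{corr} says that $\sum_{s\le m}\E H_s(y)\tilde\psi(y_s)\ge c_1d$. The law $\mu$ is invariant under permutations of the first $m$ coordinates. Hence \eqref{equi} and \eqref{size} imply
\begin{equation}\label{one}
\E H_m(y)\tilde\psi(y_m)\ge c_1,\qquad\E H_m(y)^2\le4c^2d/m\le C .
\end{equation}

\emph{Step 3: the test statistic.}
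Let $d'=d-m+1$. An NGCA observation $z\in\R^{d'}$ is extended to $y=(\zeta,z)\in\R^d$ by drawing $\zeta\sim f^{\otimes(m-1)}$. Use $2n-2$ such vectors as training vectors. Let $F(z)$ consist of the last $d'$ coordinates of $\E_\zeta H(\zeta,z)$.

For $\varrho\in(0,1)$ and $G\sim N(0,{\rm Id}_{d'})$, let
\[
Q_\varrho F(z)=\E_G F(\varrho z+\sqrt{1-\varrho^2}\,G)
\]
be the Ornstein--Uhlenbeck smoothing of $F$. Define
\begin{align}
\Psi(z)&={\rm div}\,Q_\varrho F(z)-\ip{z,Q_\varrho F(z)}\notag\\
&=\E_G\Big\langle F\big(\varrho z+\sqrt{1-\varrho^2}\,G\big),\ \frac{\varrho\,G}{\sqrt{1-\varrho^2}}-z\Big\rangle .\label{Psi}
\end{align}
The operator $F\mapsto{\rm div}F-\ip{z,F}$ maps vector fields of Hermite degree $j$ to functions of Hermite degree $j+1$, with norm at most $\sqrt{j+1}$. Under the standard normal law, $\Psi$ is therefore centered, and
\begin{equation}\label{Psi2}
\|\Psi\|_2^2\le\sup_{j\ge0}\,(j+1)\varrho^{2j}\ \E_z\|F(z)\|^2 .
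\end{equation}
Take $d$ further observations $z_1,\dots,z_d$. Let $W$ be the mean of $d^{-1}\sum_i\Psi(z_i)$ over the auxiliary vectors $\zeta$ of the training sample. It is a function of at most $3n$ NGCA observations, for large $n$. We claim that, for a suitable fixed $\varrho$,
\begin{equation}\label{W}
\E_0W=0,\qquad\E_1W\ge c_1/2,\qquad\E_0W^2+\E_1W^2\le C .
\end{equation}
Here $\E_0$ refers to the null hypothesis, and $\E_1$ to the alternative with any fixed hidden direction.

The statements about $\E_0$ follow from \eqref{size} and \eqref{Psi2}.

By \eqref{equi}, $W$ is invariant under a simultaneous rotation of all the observations. So under the alternative we may take the hidden direction to be the first axis of $\R^{d'}$, and then $y\sim\mu$. Let $F^\circ(x)$ be the first coordinate of $F(x,\cdot)$, averaged over the remaining Gaussian variables. Put $\chi=\tilde\psi f/\varphi$, which lies in $L^2(\varphi)$ because $f/\varphi$ is bounded. By \eqref{stein}, the mean of $\Psi$ given the training vectors is
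\[
\int(Q_\varrho F^\circ)\,\tilde\psi f=\ip{F^\circ,Q_\varrho\chi}_{L^2(\varphi)} .
\]
Since $\varphi/f$ is bounded, \eqref{one} gives
\[
\E\ip{F^\circ,\chi}_{L^2(\varphi)}\ge c_1,\qquad\E\|F^\circ\|^2_{L^2(\varphi)}\le C .
\]
As $\varrho\to1$, $Q_\varrho\chi\to\chi$ in $L^2(\varphi)$. Thus a fixed $\varrho$ gives $\E_1W\ge c_1/2$, and the conditional mean of $\Psi$ has bounded second moment. The conditional variance of $d^{-1}\sum_i\Psi(z_i)$ has bounded expectation, by \eqref{size}, \eqref{Psi2} and $f\asymp\varphi$. This proves \eqref{W}.

\emph{Step 4: running time.}
The definitions of $\rho,K,H,F$ and formula \eqref{Psi} involve only expectations over variables that are independent of the observations. Drawing each of them once gives a variable whose conditional mean, given the observations, is $W$. It requires one run of $T_n$. Its second moment is $n^{O(1)}$ under both hypotheses, because $|R|\le2c$. An average of polynomially many such draws, all using the same observations, therefore still satisfies \eqref{W}.

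Repeat this on $O(1/\eta)$ disjoint batches of observations, and reject the null hypothesis if the overall average exceeds $c_1/4$. By Chebyshev's inequality, both error probabilities are at most $\eta$. \qed

\subsection{Proof of Theorem \ref{lowdeg}}
Suppose $\mathcal R^*(T)<V$. Repeat Steps 1--3 with $T$ in place of $T^c$. The bound $|R|\le2c$ was used there only to bound $\E\rho^2$ under the two hypotheses. Under either of them, given $t$ and the block rotations, $T_n$ is applied to a sample from a member of $\cP(\rr_n)$ whose covariance is within $2c/\sqrt n$ of $\Sigma_n$. So $\E\rho^2\le C$ by assumption, and \eqref{W} holds along a subsequence.

By construction, $W$ is now a polynomial of degree at most $j_n=1+\deg T_n$ in $3n$ observations. Let $\mathcal L$ be their likelihood ratio, averaged over the hidden direction. Let $\mathcal L^{\le j_n}$ be its projection onto polynomials of degree at most $j_n$, in $L^2$ of the null law. Then \eqref{W} gives
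\begin{equation}\label{contra}
c_1/2\le C\,\|\mathcal L^{\le j_n}-1\|_2 .
\end{equation}

We bound this norm by the usual Hermite computation \cite{KWB,DuH}. Let $a_j$ be the normalized Hermite coefficients of $f/\varphi$. Then $a_1=\dots=a_k=0$ and $\sum_ja_j^2<\infty$. For independent uniform unit vectors $w,w'\in\R^{d'}$,
\[
\|\mathcal L^{\le j_n}\|_2^2=\E\Big[\Big(1+\sum_{j>k}a_j^2\ip{w,w'}^j\Big)^{3n}\Big]_{\le j_n},
\]
where the bracket retains the powers of $\ip{w,w'}$ up to $j_n$. For $j\le j_n$ we have $0\le\E\ip{w,w'}^j\le(j_n/d')^{j/2}$. Since $d'\asymp d$, for large $n$
\[
\|\mathcal L^{\le j_n}-1\|_2^2\le\exp\big\{Cn\,(j_n/d)^{(k+1)/2}\big\}-1\ \longrightarrow\ 0 .
\]
This contradicts \eqref{contra}. \qed

\begin{thebibliography}{99}\small
\bibitem{AZ} P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. \emph{J. Eur. Math. Soc.} 28 (2026). arXiv:2205.08494.
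\bibitem{Agt} J. Agterberg. Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.
\bibitem{And} T. W. Anderson. Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34 (1963).
\bibitem{AY} A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\bibitem{Bic} P. J. Bickel. On adaptive estimation. \emph{Ann. Statist.} 10 (1982).
\bibitem{BKSSM} G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. M\"uller. In search of non-Gaussian components of a high-dimensional distribution. \emph{J. Mach. Learn. Res.} 7 (2006).
\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50 (2022).
\bibitem{CK} W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
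\bibitem{CB} A. Chen and P. J. Bickel. Efficient independent component analysis. \emph{Ann. Statist.} 34 (2006).
\bibitem{CGT} R. Y. Chen, A. Gittens and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference} 1 (2012).
\bibitem{DH} A. Delaigle and P. Hall. Defining probability density for a distribution of random functions. \emph{Ann. Statist.} 38 (2010).
\bibitem{DKS} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS} (2017).
\bibitem{DKPP} I. Diakonikolas, S. Karmalkar, S. Pang and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. \emph{FOCS} (2024).
\bibitem{DuH} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
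\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995).
\bibitem{Good} I. J. Good. A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.} 78 (1975).
\bibitem{Han} L. P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50 (1982).
\bibitem{HSS} S. B. Hopkins, J. Shi and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. \emph{COLT} (2015).
\bibitem{IP} P. Ilmonen and D. Paindaveine. Semiparametrically efficient inference based on signed ranks in symmetric independent component models. \emph{Ann. Statist.} 39 (2011).
\bibitem{Kla} C. A. J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15 (1987).
\bibitem{K} V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.} 23 (2021).
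\bibitem{KLi} V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\bibitem{KLN} V. Koltchinskii, M. L\"offler and R. Nickl. Efficient estimation of linear functionals of principal components. \emph{Ann. Statist.} 48 (2020). arXiv:1708.07642.
\bibitem{KL} V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016).
\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem{Led} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{LCPC} G. Li, C. Cai, H. V. Poor and Y. Chen. Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.
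\bibitem{MSS} T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS} (2016).
\bibitem{NR} W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem{SS} T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT} (2017).
\bibitem{THZ} R. Tang, Y. Han and A. R. Zhang. Statistical and computational limits for cumulant tensor inference: a regime in which efficient detection is harder than efficient estimation. arXiv:2603.26029.
\bibitem{Tro} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8 (2015).
\end{thebibliography}

\end{document}
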